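\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\nopt}{n_{\mathrm{opt}}}
\newcommand{\nmmd}{n_{\mathrm{MMD}}}
\newcommand{\nlone}{n_{\ell_1}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}

\title{Comparing distributions: a two-thirds law separates\\ $\ell_1$ from $\ell_2$ kernel two-sample tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
What does a kernel two-sample test gain by comparing mean embeddings in $L^1$ rather than in a Hilbert norm? We show that the worst-case gain is polynomial, and we find its exponent. Take any kernel with features bounded in $L^1$, and any two distributions whose embeddings are at $L^1$ distance $\delta$. If $m$ observations suffice to estimate the embeddings to within a fraction of $\delta$, then the permutation test on the raw $L^1$ statistic detects the difference from $O((m/\delta)^{2/3}+\delta^{-2})$ observations. Conversely, for every kernel and at fixed precision, no test improves on the exponent $2/3$, and an MMD test needs a number of observations linear in $m$, whichever kernel it fixes in advance. With a Gaussian kernel on a ball of radius $R\sqrt d$, the $\ell_1$ test needs $(1+R^2)^{d/3+o(d)}$ observations, which is optimal, while MMD tests need $(1+R^2)^{d/2-o(d)}$. For alternatives separated in Wasserstein distance, or in total variation with a smooth difference, $\ell_1$ tests are minimax optimal up to constants and all MMD tests lose a polynomial factor. On alternatives separated in $L^2$, the Gaussian $\ell_1$ test loses at most a logarithmic factor in fixed dimension.
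\end{abstract}

A kernel two-sample test maps each sample to its mean embedding and rejects when the two embeddings are far apart. The usual distance is a Hilbert norm, which gives the Maximum Mean Discrepancy (MMD) \cite{gretton} and its finite-dimensional versions \cite{chw,jit}. Scetbon and Varoquaux \cite{sv} proposed the $L^1$ norm instead, and observed better power on a range of problems. Their analysis concerns one fixed alternative and a sample size tending to infinity. It does not say how many observations are saved, whether another kernel would let the MMD catch up, or whether some third test would do better than both.

We answer these three questions. We first review prior art. We then compare the mean of the $L^1$ statistic with its mean after relabelling the observations. The difference is a sum of squares, and we bound it from below using only the number $m$ of observations needed to estimate the embeddings. The bound is informative even when the sample is far too small for estimation, so that the statistic consists almost entirely of bias. It shows that the $\ell_1$ test succeeds with about $m^{2/3}$ observations. Next we prove two converses, valid for every kernel: all tests need about $m^{2/3}$ observations in the worst case, and MMD tests need about $m$. Finally we compute the optimal rates in three concrete problems. In two of them the alternatives are defined without reference to any kernel.

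\section{Prior art: power of $\ell_2$ and $\ell_1$ two-sample tests}

We observe independent i.i.d.\ samples $X=(X_i)_{i\le n}$ from $P$ and $Y=(Y_i)_{i\le n}$ from $Q$, on a measurable space $\X$. Let $\Gamma$ be a $\sigma$-finite measure on a space of locations, and write $\|\cdot\|_p$ for the norm of $L^p(\Gamma)$. Let $k(x,t)$ be a jointly measurable real kernel whose features $k_x:=k(x,\cdot)$ satisfy $\sup_x\|k_x\|_1<\infty$. We require neither positive definiteness nor analyticity. Set
\[
\mu_P:=\int k_x\,dP(x),\qquad \mu_X:=\frac1n\sum_{i=1}^nk_{X_i},\qquad d_{L^p,\mu}(P,Q):=\|\mu_P-\mu_Q\|_p .
\]
Two quantities appear in our bounds, the diameter of the features and the estimation error:
\[
b:=\sup_{x,y}\|k_x-k_y\|_1,\qquad r_P(m):=\E\Big\|\frac1m\sum_{i=1}^mk_{X_i}-\mu_P\Big\|_1 .
\]
The letters $c,C$ denote positive constants, which are universal unless stated otherwise.

MMD tests with a tuned Gaussian kernel are minimax optimal for smooth alternatives with bounded densities \cite{liyuan,schrab}. With a kernel that does not depend on $n$ they are suboptimal, and spectral regularization repairs this \cite{bly,hsl}. Our lower bound lets the kernel be arbitrary and depend on $n$ and on the class of alternatives.

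For the $\ell_1$ norm, Proposition 3.1 of \cite{sv} states that, for a fixed alternative and large $n$, rejection by the $\ell_2$ test implies rejection by the $\ell_1$ test with high probability. Both tests are consistent, so the statement also holds with the two norms exchanged, and a ranking requires finite-sample bounds. Asymptotic results for the $L^1$ distance between histograms are given in \cite{bg}.

Permutation tests for general integral probability metrics are analyzed in \cite{ms}. The standard route to power for such statistics is the triangle inequality, which needs the distance to exceed the estimation error, and hence $n\gtrsim m$. For identity testing against a general function class, Rademacher complexity determines the sample complexity up to a quadratic factor \cite{bun}. Relations between testing and estimation in Gaussian sequence models are proved in \cite{jp}.

The closest results concern an alphabet of $D$ symbols, that is, the kernel $k(x,t)=\one\{x=t\}$. There the optimal sample size is of order $D^{2/3}\delta^{-4/3}+D^{1/2}\delta^{-2}$ \cite{batu,cdvv}. Following a one-sample analysis \cite{dgpp}, Diakonikolas et al.\ \cite{dgkpp} attained this rate with a signed combination of four empirical $\ell_1$ distances. Canonne and Sun \cite{cs} gave another proof, in which the expectation gap is written as a nonnegative integral. We take from these works the plan of combining an expectation gap with McDiarmid's inequality. Their gap estimates are computations with Poisson or binomial laws. For a general kernel the features overlap, take arbitrary values and may be heavy-tailed, so a different argument is needed.

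\section{An expectation gap that holds for every kernel}

In all upper bounds $n=2\nu$ is even. The statistic is $S:=n\|\mu_X-\mu_Y\|_1$. Split it into two independent halves with the same law:
\[
U:=\sum_{i\le\nu}(k_{X_i}-k_{Y_i}),\qquad U':=\sum_{i>\nu}(k_{X_i}-k_{Y_i}).
\]
Then $S=\|U+U'\|_1$, and exchanging the labels in the second half turns it into $\|U-U'\|_1$.

\begin{defn}[Gap]
The gap at location $t$ is $G(t):=\E|U(t)+U'(t)|-\E|U(t)-U'(t)|$. The total gap is $G:=\int G(t)\,d\Gamma(t)$.
\end{defn}

That $G(t)\ge0$ is classical \cite{buja}, as is the identity below \cite{lst}. We use them through soft thresholding, $g_\tau(u):=\sgn(u)(|u|-\tau)_+$ (see supp.\ mat.\ \ref{s:scalar}).

\begin{prop}\label{p:scalar}
For almost every $t$,
$G(t)=2\int_0^\infty\big(\PP(U(t)>s)-\PP(U(t)<-s)\big)^2ds$, and for all $\tau\ge0$,
\begin{equation}\label{e:key}
\nu\,|\mu_P(t)-\mu_Q(t)|\le\big|\E g_\tau(U(t))\big|+\sqrt{\tau G(t)/2}.
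\end{equation}
\end{prop}

Each of our upper bounds comes from a choice of $\tau$. Taking for $\tau$ the largest of several independent copies of $|U(t)|$ removes any need for tail assumptions (see supp.\ mat.\ \ref{s:gap}).

\begin{thm}\label{t:gap}
Let $\delta:=d_{L^1,\mu}(P,Q)>0$, and let $m$ be an integer such that
\begin{equation}\label{e:m}
r_P(m)+r_Q(m)\le\delta/12 .
\end{equation}
Then, for every even $n$,
\[
G\ge\min\Big\{\frac{n\delta}{8},\ \frac{n^2\delta}{5m}\Big\}.
\]
\end{thm}

When $n\ll m$, the value $S/n$ may be nowhere near $\delta$. Still, a fraction of order $n/m$ of the distance survives as a shift of its mean. The fluctuations of $S/n$ are only of order $b/\sqrt n$. Equating the shift and the fluctuations gives the exponent $2/3$.

\section{Power of the test using the $\ell_1$ norm}

\subsection{A two-thirds law}

\textbf{Statistical test of level $\alpha$:} Let $S^\pi$ be the statistic recomputed after a uniformly random permutation $\pi$ of the $2n$ observations. Reject $H_0\colon P=Q$ when $\PP_\pi(S^\pi\ge S)\le\alpha$.

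\medskip
We call this the $\ell_1$ test. It has level $\alpha$ for every $n$ by exchangeability. Fix $\alpha,\beta\in(0,1)$ and put $\Lambda:=\log(6/(\alpha\beta))$. The gap controls the power (see supp.\ mat.\ \ref{s:power} for both statements below).

\begin{prop}\label{p:power}
If $b>0$ and $G\ge4b\sqrt{n\Lambda}$, the $\ell_1$ test rejects with probability at least $1-\beta$.
\end{prop}

\begin{thm}[Two-thirds law]\label{t:main}
For any kernel and any $P,Q$, let $\delta$ and $m$ be as in Theorem \ref{t:gap}. The $\ell_1$ test rejects with probability at least $1-\beta$ as soon as
\[
n\ \ge\ \max\Big\{8\,\Lambda^{1/3}\Big(\frac{b\,m}{\delta}\Big)^{2/3},\ 1024\,\Lambda\,\frac{b^2}{\delta^2}\Big\}.
\]
\end{thm}

The test uses neither $m$ nor $\delta$, and $m$ refers only to the pair at hand. Any structure that makes $P$ and $Q$ easier to estimate, such as low intrinsic dimension, is therefore exploited automatically. For $\alpha=\beta=0.05$, no test can improve the order of the first term under hypothesis \eqref{e:m} alone, either in $m$ or in $\delta$ (see supp.\ mat.\ \ref{s:every}).

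\subsection{Sharp rates for smoothing kernels}

A second choice of $\tau$ exploits an integrable envelope. Write $|P-Q|$ for the variation measure of $P-Q$ (see supp.\ mat.\ \ref{s:sharp}).

\begin{thm}\label{t:sharp}
Assume that $0\le k(x,t)\le M(t)$ and $\|k_x\|_1\le1$ for all $x,t$, and that $D:=\|M\|_1<\infty$. Let $\delta:=d_{L^1,\mu}(P,Q)>0$ and $\lambda:=\log\big(4|P-Q|(\X)/\delta\big)$. Then
\begin{equation}\label{e:sharpgap}
G\ge\frac{n^2\delta^2}{24\,(n\delta+\sqrt{nD\lambda}+D\lambda)} .
\end{equation}
Consequently the $\ell_1$ test has power at least $1-\beta$ as soon as
\[
n\ge C\Big(\frac{(D\lambda)^{2/3}\Lambda^{1/3}}{\delta^{4/3}}+\frac{\sqrt{D\lambda\Lambda}+\Lambda}{\delta^2}\Big).
\]
\end{thm}

The factor $\lambda$ is bounded whenever smoothing retains a fixed fraction of the total variation. On a finite alphabet $\lambda=\log4$, and for $\alpha=\beta$ the bound equals the optimal rate of \cite{dgkpp} in all three parameters. The raw $\ell_1$ distance thus attains that rate without a correction term.

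\subsection{Alternatives separated in $L^2$}

One may fear that the $\ell_1$ test pays for these gains on the alternatives for which the $\ell_2$ test is designed. It is argued in \cite{sv} that analytic kernels produce dense differences, which suit the $\ell_1$ norm. A constant $\tau$ gives a quantitative form of this idea (see supp.\ mat.\ \ref{s:l2}).

\begin{prop}\label{p:l2}
Let $k_x$ be the density of $\mathcal N(x,h^2I_d)$, let $\Gamma$ be Lebesgue measure, and let $\alpha=0.05$. There is $C_d$, depending only on $d$, such that the $\ell_1$ test has power at least $0.95$ against all $P,Q$ on $\R^d$ with
\[
d_{L^2,\mu}(P,Q)\ge C_d\,\|k_0\|_2\,(\log n)^{d/4}\,n^{-1/2}.
\]
\end{prop}

No test can work uniformly below order $\|k_0\|_2\,n^{-1/2}$, as one sees from distributions on two points at distance $h$.

\subsection{Using finitely many locations}

The integral defining $S$ need not be computed. Assume that every $k_x$ is a probability density with respect to $\Gamma$. Draw $T_1,\dots,T_n$ independently from the pooled density $\bar\mu:=(\mu_X+\mu_Y)/2$, and use the weighted $\ell_1$ norm
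\[
\widehat S:=\sum_{j=1}^n\frac{|\mu_X(T_j)-\mu_Y(T_j)|}{\bar\mu(T_j)} ,
\]
keeping the same locations for all permutations. This takes $2n^2$ kernel evaluations, the same order as the quadratic-time MMD (see supp.\ mat.\ \ref{s:power}).

\begin{prop}\label{p:finite}
The permutation test based on $\widehat S$ has level $\alpha$. It has power at least $1-\beta$ if $G\ge12\sqrt{n\Lambda}$.
\end{prop}

\section{Limits of MMD tests and of all tests}

From now on $\alpha=\beta=0.05$. A test \emph{solves} a class $\A$ of pairs $(P,Q)$ if it has level $0.05$ under every null $P=Q$ and power at least $0.95$ on $\A$.

An \emph{MMD test} is the permutation test based on $\|\sum_i\phi(X_i)-\sum_i\phi(Y_i)\|^2$, where $\phi$ is the feature map of a bounded measurable positive definite kernel on $\X$. This kernel is deterministic and need not be related to $k$. It may depend on $n$ and on $\A$. The unbiased MMD estimate gives the same test. Indeed, with equal sample sizes it is an increasing affine function of this statistic, with coefficients invariant under permutations.

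Let $\nopt(\A)$, $\nmmd(\A)$ and $\nlone(\A)$ be the least $n$ for which $\A$ is solved by some test, by some MMD test, and by the $\ell_1$ test, respectively.

\begin{defn}[Rich class]
Let $m\ge1$ and $0<\eta\le1$. A class $\A$ is $(m,\eta)$-rich if there are probability measures $A_1^\pm,\dots,A_m^\pm$, and a set $\Sigma$ containing at least a third of $\{-1,1\}^m$, such that $\A$ contains every pair $(P,Q)$ with
\[
Q-P=a\eta\,\Delta_\sigma,\qquad \Delta_\sigma:=\frac1m\sum_{i=1}^m\sigma_i(A_i^+-A_i^-),\qquad \sigma\in\Sigma,\quad a\in[\tfrac1{24},\tfrac12].
\]
\end{defn}

\begin{thm}\label{t:lower}
Let $\A$ be $(m,\eta)$-rich.
\begin{enumerate}
\item[(a)] $\nopt(\A)\ge c\,(m^{2/3}\eta^{-4/3}+m^{1/2}\eta^{-2})$.
\item[(b)] $\nmmd(\A)\ge c\,m\eta^{-2}$. More generally, if $L$ MMD tests combined by Bonferroni's rule solve $\A$, then $n\ge c\,L^{-15}m\eta^{-2}$.
\end{enumerate}
\end{thm}

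Part (a) adapts the discrete constructions of \cite{paninski,batu,dk} (see supp.\ mat.\ \ref{s:all}). For part (b), we put mass common to $P$ and $Q$ on two points that are nearly as far apart as possible in feature space. It is known that heavy symbols obstruct the plain $\ell_2$ distance on an alphabet \cite{batu}. We show that no choice of kernel avoids the obstruction, and that permutation calibration does not remove it (see supp.\ mat.\ \ref{s:mmd}).

A class is rich whenever estimation is hard. Define the estimation complexity of the kernel by $m(\varepsilon):=\inf\{m\ge1:\sup_Pr_P(m)\le\varepsilon\}$ (see supp.\ mat.\ \ref{s:every}).

\begin{cor}\label{c:every}
For every kernel and every $0<\varepsilon\le b$, the class $\A=\{d_{L^1,\mu}(P,Q)\ge\varepsilon\}$ satisfies
\[
c\,m(144\varepsilon)^{2/3}\le\nopt\le\nlone\le C\Big(\frac b\varepsilon\Big)^{2/3}m(\varepsilon/24)^{2/3}+C\,\frac{b^2}{\varepsilon^2},
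\qquad \nmmd\ge c\,m(144\varepsilon).
\]
\end{cor}

At a fixed relative precision $\varepsilon/b$, and up to a constant rescaling of $\varepsilon$, the $\ell_1$ test is therefore optimal for every kernel. For MMD tests, testing is no easier than estimating.

\section{Case study}

We now work out three problems, summarized in Table \ref{tab}. The proofs are in supp.\ mat.\ \ref{s:cases}. In each problem $\|k_x\|_1$ does not depend on $x$, so after normalization Proposition \ref{p:finite} gives the same rates with $n$ locations.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Problem & $\ell_1$ test (optimal) & Any MMD test\\
\midrule
Gaussian kernel, $d\to\infty$ & $(1+R^2)^{d/3+o(d)}$ & $\ge(1+R^2)^{d/2-o(d)}$\\
Wasserstein distance, $d\ge3$ & $\varepsilon^{-2d/3}$ & $\gtrsim\varepsilon^{-d}$\\
Total variation & $\varepsilon^{-2-d/(2s)}+\varepsilon^{-4/3-2d/(3s)}$ & $\gtrsim\varepsilon^{-2-d/s}$\\
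\bottomrule
\end{tabular}
\caption{Sample sizes needed. In the last two rows the constants depend on $d$ and $s$.}\label{tab}
\end{table}

\textbf{Sample size vs.\ dimension.} The experiments of \cite{sv} suggest that the advantage of the $\ell_1$ norm grows with the dimension. In the worst case it grows exponentially.

\begin{prop}\label{p:dim}
Fix $R>0$ and $0<\varepsilon\le1/24$. Let $\X$ be the centered ball of radius $R\sqrt d$ in $\R^d$, let $k_x$ be the density of $\mathcal N(x,I_d)$, and let $\Gamma$ be Lebesgue measure. For $\A=\{d_{L^1,\mu}\ge\varepsilon\}$, as $d\to\infty$, both $\nopt$ and $\nlone$ equal $(1+R^2)^{d/3+o(d)}$, while $\nmmd\ge(1+R^2)^{d/2-o(d)}$.
\end{prop}

The kernel can be read as a Gaussian channel, of Shannon capacity $\frac12\log(1+R^2)$ per coordinate. The $\ell_1$ test pays two thirds of this capacity in the exponent, and MMD tests pay all of it.

\medskip
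\textbf{Weak convergence.} One motivation of \cite{sv} is sensitivity to differences in the topology of weak convergence. On the cube, this topology is metrized by the Wasserstein distance $W_1$. Given $n$, let $J\ge1$ be the least integer with $2^{Jd}\ge n^{3/2}$. Take as locations the dyadic cubes $t$ of side $2^{-j}$, $1\le j\le J$, and set
\[
k(x,t):=\one\{x\in t\},\qquad \Gamma(\{t\}):=w_j:=2^{-\min(j,J-j)/8}.
\]

\begin{prop}\label{p:wass}
Let $\X=[0,1]^d$ with $d\ge3$, and $\A=\{W_1(P,Q)\ge\varepsilon\}$. With the kernel above, as $\varepsilon\to0$, $\nopt\asymp\nlone\asymp\varepsilon^{-2d/3}$ and $\nmmd\gtrsim\varepsilon^{-d}$.
\end{prop}

The lower bound on $\nopt$ is due to \cite{doba}, where it is matched up to logarithms for $d\ge6$ by running a separate test at each scale. Here one $\ell_1$ statistic attains it up to constants. In $\R^3$ the $\ell_1$ test detects at the parametric rate $n^{-1/2}$, while MMD tests cannot go below $n^{-1/3}$.

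\medskip
\textbf{Total variation.} As in \cite{schrab}, we impose smoothness only on the difference of the distributions. Unlike that work, we do not assume bounded densities.

\begin{prop}\label{p:tv}
Let $\X=[0,1]^d$ and $0<s\le1$. Let $\A$ consist of the pairs such that $P-Q$ has a density $f$ on $\R^d$ with $\|f\|_1\ge\varepsilon$ and $\|f(\cdot+u)-f\|_1\le|u|^s$ for all $u$. Use the Gaussian kernel of bandwidth $h=(\varepsilon/2)^{1/s}/\sqrt d$ and Lebesgue measure. As $\varepsilon\to0$,
\[
\nopt\asymp\nlone\asymp\varepsilon^{-2-d/(2s)}+\varepsilon^{-4/3-2d/(3s)},\qquad \nmmd\gtrsim\varepsilon^{-2-d/s}.
\]
\end{prop}

\textbf{Discussion:} The source of the gain is visible in \eqref{e:key}. A small difference at $t$ contributes to $G$ through its square divided by the local scale $\tau$ of the noise. The $\ell_1$ norm thus discounts noisy regions without estimating them, whereas a Hilbert norm fixes its weights in advance.

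This also delimits the results. Theorem \ref{t:lower}(b) does not cover randomized kernels, or kernels learned or whitened from the data \cite{jit,hsl}. Its hard instances have a concentrated common part, which is why it does not conflict with \cite{liyuan,schrab}. Our comparisons are between worst cases over a class, and we do not claim that the $\ell_1$ test wins on every pair $(P,Q)$. Nor do we analyze the whitened statistic of \cite{sv} with a few optimized locations.

\section{Conclusion}

For every kernel, the permutation test on the $L^1$ distance between mean embeddings needs, at fixed precision, only the two-thirds power of the sample size required to estimate them (Theorem \ref{t:main}). No test does better in the worst case, and no MMD test does better than estimation (Corollary \ref{c:every}). The same inequality gives optimal rates in Wasserstein distance and in total variation, and an exponential separation in high dimension. In this sense the $\ell_1$ geometry does improve kernel two-sample testing, by as much as any method can.

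\clearpage
\appendix
\part*{Supplementary materials}

Throughout, $\sigma_1,\sigma_2,\dots$ are independent uniform signs. We use Khintchine's inequality with its sharp constant \cite{szarek}: $(\sum_ia_i^2)^{1/2}\le\sqrt2\,\E|\sum_i\sigma_ia_i|$.

\section{An expectation gap that holds for every kernel}

\subsection{Proof of Proposition \ref{p:scalar}}\label{s:scalar}

By Fubini's theorem, $U(t)$ is integrable for almost every $t$. Put $\psi_s(u):=\sgn(u)\one\{|u|>s\}$. For real $u,v$,
\[
|u+v|-|u-v|=2\sgn(uv)\min(|u|,|v|)=2\int_0^\infty\psi_s(u)\psi_s(v)\,ds .
\]
Since $U(t)$ and $U'(t)$ are i.i.d., $G(t)=2\int_0^\infty(\E\psi_s(U(t)))^2ds$, which is the identity. Next, $u=g_\tau(u)+\int_0^\tau\psi_s(u)\,ds$. Take expectations at $u=U(t)$ and apply the Cauchy--Schwarz inequality on $[0,\tau]$. As $\E U=\nu(\mu_P-\mu_Q)$, this gives \eqref{e:key}. \qed

\subsection{Proof of Theorem \ref{t:gap}}\label{s:gap}

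Let $l:=\max\{4,\lceil m/\nu\rceil\}$, and let $U_1,\dots,U_l$ be independent copies of $U$. Define
\[
w(t):=\E\max_{i\le l}|U_i(t)|,\qquad W:=\int w\,d\Gamma .
\]
We apply \eqref{e:key} with the random level $\tau=\max_{i<l}|U_i(t)|$ and average over $\tau$. As $U_l$ is independent of $\tau$, the first term on the right contributes at most $\E(|U_l(t)|-\tau)_+$. This variable vanishes unless $l$ is the unique index attaining $\max_{i\le l}|U_i(t)|$, and it is then at most this maximum. By exchangeability its mean is at most $w(t)/l$. By Jensen's inequality the second term contributes at most $\sqrt{w(t)G(t)/2}$. Integrating in $t$ and using Cauchy--Schwarz,
\begin{equation}\label{e:W}
\nu\delta\le W/l+\sqrt{WG/2}.
\end{equation}

We now bound $W$. Put $\xi_i:=U_i-\E U$. Pointwise, $\max_i|U_i|\le|\E U|+(\sum_i\xi_i^2)^{1/2}$. Khintchine's inequality and symmetrization give
\[
W\le\nu\delta+\sqrt2\,\E\Big\|\sum_i\sigma_i\xi_i\Big\|_1\le\nu\delta+2\sqrt2\,\E\Big\|\sum_i\xi_i\Big\|_1\le\nu\delta+2\sqrt2\,l\nu\,\big(r_P(l\nu)+r_Q(l\nu)\big).
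\]
The functions $r_P,r_Q$ are nonincreasing, because an empirical mean is the average of its leave-one-out means. Since $l\nu\ge m$ and $l\ge4$, hypothesis \eqref{e:m} yields
\[
W\le l\nu\delta\Big(\frac14+\frac{2\sqrt2}{12}\Big)\le\frac{l\nu\delta}2 .
\]
Then \eqref{e:W} gives $\nu\delta/2\le\sqrt{l\nu\delta G/4}$, that is, $G\ge\nu\delta/l$. If $l=4$, this is $n\delta/8$. Otherwise $m/\nu>4$, so $l\le5m/(4\nu)$ and $G\ge n^2\delta/(5m)$. \qed

\section{Power of the test using the $\ell_1$ norm}

\subsection{Proofs of Proposition \ref{p:power}, Theorem \ref{t:main} and Proposition \ref{p:finite}}\label{s:power}

\begin{proof}[Proof of Proposition \ref{p:power}]
Let $H$ be the number of $X$-observations that $\pi$ places in the first group. The conditional mean $\E[S^\pi\mid\pi]$ depends only on $H$; call it $F(H)$. We have $F(n)=\E S=\E\|U+U'\|_1$ and $F(\nu)=\E\|U-U'\|_1$, so $G=F(n)-F(\nu)$. Exchanging two observations between the groups changes the statistic by at most $2b$. Hence $|F(j+1)-F(j)|\le2b$.

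Put $z:=b\sqrt{n\Lambda}$. For fixed $\pi$, changing one of the $2n$ independent observations changes $S^\pi$ by at most $b$. McDiarmid's inequality gives
\[
\PP(S\le F(n)-z)\le e^{-\Lambda},\qquad \PP(S^\pi\ge F(H)+z)\le e^{-\Lambda}.
\]
The variable $H$ is hypergeometric with mean $\nu$. Hoeffding's inequality for sampling without replacement gives $\PP(|H-\nu|>\sqrt{n\Lambda})\le2e^{-2\Lambda}$. Therefore $\PP(S^\pi\ge F(\nu)+3z)\le3e^{-\Lambda}$.

Suppose $G\ge4z$. On the event $S>F(n)-z$, the $p$-value is at most $\PP_\pi(S^\pi\ge F(\nu)+3z)$. By Markov's inequality, this exceeds $\alpha$ with probability at most $3e^{-\Lambda}/\alpha$. The type-II error is thus at most $4e^{-\Lambda}/\alpha\le\beta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
We have $n\delta/8\ge4b\sqrt{n\Lambda}$ when $n\ge1024\Lambda b^2/\delta^2$. We have $n^2\delta/(5m)\ge4b\sqrt{n\Lambda}$ when $n^{3/2}\ge20bm\sqrt\Lambda/\delta$, and $20^{2/3}<8$. Combine Theorem \ref{t:gap} and Proposition \ref{p:power}.
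\end{proof}

\begin{proof}[Proof of Proposition \ref{p:finite}]
The density $\bar\mu$ is invariant under permutations. Under $H_0$ the observations therefore remain exchangeable given the locations, which gives the level.

Given the data and $\pi$, the statistic $\widehat S^\pi$ is a sum of $n$ independent variables in $[0,2]$, with mean $S^\pi$. Take $z:=2\sqrt{n\Lambda}$, which is at least $b\sqrt{n\Lambda}$. By Hoeffding's inequality, a deviation of size $z$ in a given direction has probability at most $e^{-\Lambda}$. With the previous bounds,
\[
\PP(\widehat S\le F(n)-2z)\le2e^{-\Lambda},\qquad\PP(\widehat S^\pi\ge F(\nu)+4z)\le4e^{-\Lambda}.
\]
If $G\ge6z$, the same use of Markov's inequality bounds the type-II error by $6e^{-\Lambda}/\alpha=\beta$.
\end{proof}

\subsection{Proof of Theorem \ref{t:sharp}}\label{s:sharp}

Let $v:=|P-Q|(\X)$. Since $\delta\le v$, we have $\lambda\ge1$. Fix $t$, omit it from $M,\mu_P,\mu_Q$, and choose
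\[
\tau:=\nu|\mu_P-\mu_Q|+\sqrt{2\lambda nM(\mu_P+\mu_Q)}+3\lambda M .
\]
We bound $\E g_\tau(U(t))$ in terms of $|P-Q|$ rather than $P+Q$. This is what avoids a factor $\log(1/\delta)$.

For $0\le i\le\nu$, define $U^{(i)}$ like $U(t)$, but with $X_1,\dots,X_i\sim P$ and $X_{i+1},\dots,X_\nu\sim Q$. The variable $U^{(0)}$ is symmetric and $g_\tau$ is odd, so $\E g_\tau(U^{(0)})=0$. Let $V_i$ be $U^{(i)}$ without the term $k(X_i,t)$. Since $P-Q$ has total mass zero,
\[
\E g_\tau(U^{(i)})-\E g_\tau(U^{(i-1)})=\int\E\big[g_\tau(V_i+k(x,t))-g_\tau(V_i)\big]\,d(P-Q)(x).
\]
The expression in square brackets is at most $k(x,t)\one\{|V_i|>\tau-M\}$ in absolute value.

The variable $V_i$ is a sum of fewer than $n$ independent terms, each within $M$ of its mean. Its variance is at most $nM(\mu_P+\mu_Q)$, and $|\E V_i|\le\nu|\mu_P-\mu_Q|+M$. Bernstein's inequality gives
\[
\PP(|V_i|>\tau-M)\le\PP\Big(|V_i-\E V_i|>\sqrt{2\lambda nM(\mu_P+\mu_Q)}+\lambda M\Big)\le2e^{-\lambda}=\frac\delta{2v}.
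\]
Summing over $i$ and integrating in $t$,
\[
\int|\E g_\tau(U(t))|\,d\Gamma(t)\le\frac{\nu\delta}{2v}\int\|k_x\|_1\,d|P-Q|(x)\le\frac{\nu\delta}2 .
\]
Integrating \eqref{e:key} now gives $\nu\delta/2\le(G\|\tau\|_1/2)^{1/2}$, that is, $G\ge n^2\delta^2/(8\|\tau\|_1)$. By Cauchy--Schwarz, $\|\tau\|_1\le\nu\delta+2\sqrt{nD\lambda}+3D\lambda$. This proves \eqref{e:sharpgap}.

As $b\le2$, Proposition \ref{p:power} applies once $n^{3/2}\delta^2\ge192\sqrt\Lambda\,(n\delta+\sqrt{nD\lambda}+D\lambda)$. The three terms give the three terms of the stated sample size. \qed

\subsection{Proof of Proposition \ref{p:l2}}\label{s:l2}

Rescaling the data, we may take $h=1$, so that $0\le k\le1$ and $b\le2$. Constants in this proof depend on $d$. Put $f:=\mu_P-\mu_Q$ and write $\|f\|_2=K(\log n)^{d/4}n^{-1/2}$, where $K\ge1$ is large.

The Fourier transform satisfies $|\hat f(\omega)|\le2e^{-|\omega|^2/2}$. Split the inversion integral at $|\omega|=2\sqrt{\log n}$. Using Cauchy--Schwarz and Plancherel's identity on the inner part, we get
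\[
\|f\|_\infty\le C(\log n)^{d/4}\|f\|_2+C/n .
\]
Choose the constant level $\tau:=\nu\|f\|_\infty+\sqrt{n\log n}$. Then $\tau\le CK\sqrt n\,(\log n)^{d/2}$.

By Hoeffding's inequality, $|U(t)-\E U(t)|$ exceeds $\sqrt{n\log n}$ with probability at most $2/n^2$. By Cauchy--Schwarz, $|\E g_\tau(U(t))|\le\sqrt{2\Var U(t)}/n$. Moreover $\int\Var U(t)\,dt\le n$. Taking $L^2$ norms in \eqref{e:key},
\[
\nu\|f\|_2\le\sqrt{2/n}+\sqrt{\tau G/2}.
\]
For large $K$ this gives $G\ge c\,n^2\|f\|_2^2/\tau\ge c'K\sqrt n$, and Proposition \ref{p:power} concludes. \qed

\section{Limits of MMD tests and of all tests}

An observation drawn from $A_i^\pm$ is said to have \emph{index} $i$ and \emph{side} $\pm1$.

\subsection{Proof of Theorem \ref{t:lower}(a)}\label{s:all}

Suppose that a test solves $\A$ with $n$ observations per sample. We show that $n^2\eta^4/m\ge c$ if $n>m$, and that $n^3\eta^4/m^2\ge c$ if $n\le m$. In each case this is the smaller of the two quantities, so both are at least $c$, which proves the claim.

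We reveal indices and sides to the test. Given these, the observations have the same law under both hypotheses, so it suffices to compare the laws of the indices and sides. We take $\sigma$ uniform on $\{-1,1\}^m$.

\emph{Case $n>m$.} Let $P:=\frac1{2m}\sum_i(A_i^++A_i^-)$. The null is $Q=P$, and the alternative is $Q=P+\frac\eta2\Delta_\sigma$. With $\sigma'$ an independent copy of $\sigma$, the $\chi^2$ divergence of the mixed alternative from the null satisfies
\[
1+\chi^2=\E\big(1+\eta^2\langle\sigma,\sigma'\rangle/m\big)^n\le\exp\big(n^2\eta^4/(2m)\big).
\]
The test rejects with probability at most $0.05$ under the null, and at least $0.95/3$ under the mixture. Hence $\chi^2\ge c$.

\emph{Case $n\le m$.} Put $\theta:=n/m$. Independently for each $i$, declare $i$ heavy with probability $\theta$, and light otherwise. Let $w_i:=1/n$ for heavy $i$ and $w_i:=\eta/m$ for light $i$. Set
\[
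Z:=1+\sum_iw_i,\qquad P:=\frac1Z\Big(A_1^++\sum_iw_i\frac{A_i^++A_i^-}2\Big).
\]
The null is $Q=P$. The alternative is $Q=P+\frac\eta{2Z}\Delta_\sigma$, which is a probability measure since $w_i\ge\eta/m$. Observations from the first component receive the separate index $0$. We have $Z\ge1$, $\E Z\le3$ and $\Var Z\le1$, so $\PP(Z>12)\le1/81$. If $Z\le12$ and $\sigma\in\Sigma$, the alternative belongs to $\A$.

Draw two samples with independent $\mathrm{Poisson}(10nZ)$ sizes. Both sizes are at least $n$ with conditional probability at least $0.99$. In that case run the test on $n$ randomly chosen observations of each, and otherwise accept. This procedure rejects with probability at most $0.05$ under the null mixture. Under the alternative mixture it rejects with probability at least $0.95\cdot\frac13\cdot\frac{80}{81}\cdot0.99>0.3$. So the $\chi^2$ divergence between the two Poisson experiments is at least $c$.

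In these experiments the data attached to different indices are independent, and index $0$ has the same law in both. Fix $i\ge1$, and let $N_X,N_Y$ count the observations of index $i$ in the two samples. Given the type of $i$, they are independent Poisson variables, with mean $10$ if $i$ is heavy and $10\theta\eta$ if $i$ is light. This holds under both hypotheses. The sides in the first sample are always uniform. The $N_Y$ sides in the second sample are uniform under the null. Under the alternative, given the type and $\sigma_i$, they are i.i.d.\ with mean $\sigma_i\eta\theta$ (heavy) or $\sigma_i$ (light).

Let $\omega$ be the conditional probability that $i$ is light, given $(N_X,N_Y)$. If $N_Y\ge2$, Bayes' formula gives
\[
\omega\le\theta^{-1}e^{20}(\theta\eta)^{N_X+N_Y}\le e^{20}\theta\eta^2 .
\]
Under the alternative, given the counts, a product of $j\ge1$ distinct sides of the second sample has mean $0$ for odd $j$. For even $j$ its mean is $\omega+(1-\omega)(\eta\theta)^j\le C\theta\eta^2$. By Parseval's identity on the discrete cube, the $\chi^2$ divergence for index $i$ is at most
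\[
C\theta^2\eta^4\,\E\big[2^{N_Y}\one\{N_Y\ge2\}\big]\le C'\theta^3\eta^4 .
\]
Indeed, the heavy type contributes at most $e^{10}\theta$ to the last expectation, and the light type at most $C\theta^2$. By independence over $i$, we obtain $1+\chi^2\le\exp(C'n^3\eta^4/m^2)$, which concludes. \qed

\subsection{Proof of Theorem \ref{t:lower}(b)}\label{s:mmd}

Let $\phi_1,\dots,\phi_L$ be the feature maps. The combined test rejects when one of the $L$ permutation $p$-values is at most $\alpha/L$. Put $\zeta:=n\eta^2/m$, and suppose that $\zeta\le c_0L^{-15}$. We show that the test fails if $c_0$ is small enough.

Let $C_0$ be a large constant, chosen before $c_0$. If $n<C_0L^5$, then $n^2\eta^4/m\le n\zeta\le C_0c_0$, and the test fails by part (a). So assume $n\ge C_0L^5$.

\emph{The distributions.} Let $\rho_l$ be the diameter of $\phi_l(\X)$. Choose \emph{anchors} $x_l^\pm$ with $\|\phi_l(x_l^+)-\phi_l(x_l^-)\|\ge\rho_l/2$. An observation is generated by drawing a pair of points $(x^+,x^-)$ and then a side, which selects one of the two.
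\begin{itemize}
\item With probability $1/2$, the pair is $(x_l^+,x_l^-)$ for a uniform $l\le L$.
\item Otherwise it is drawn from $A_i^+\otimes A_i^-$ for a uniform index $i\le m$.
\end{itemize}
Under $P$ the side is uniform. Under $Q_\sigma$, an observation of the second kind is \emph{forced} with probability $\eta$, and then has side $\sigma_i$. All other sides are uniform. Thus $Q_\sigma-P=\frac\eta4\Delta_\sigma$.

\emph{A coupling with the null.} Generate two samples from $P$, and mark each observation of the second kind in the second sample as forced with probability $\eta$. Let $\sigma_i$ be the side of the first forced observation of index $i$, or a fresh sign if there is none. Reset the sides of the later forced observations of index $i$ to $\sigma_i$. The vector $\sigma$ is uniform and independent of the indices, the pairs, the marks and the unforced sides. So, given $\sigma$, the modified data have law $P^{\otimes n}\otimes Q_\sigma^{\otimes n}$.

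Fix $l$, and write $\phi=\phi_l$ and $\rho=\rho_l$. If $\rho=0$ the $p$-value is $1$, so assume $\rho>0$. For a permutation $\pi$, let $B_0^\pi$ and $B^\pi$ be the differences between the feature sums of the two groups, for the null data and the modified data respectively. Put $V_0^\pi:=\|B_0^\pi\|^2$ and $V^\pi:=\|B^\pi\|^2$. We omit $\pi$ when it is the identity.

\emph{The statistic moves little.} Fix $\pi$. The null observations are i.i.d.\ and the groups have equal sizes, so $\E\|B_0^\pi\|^2\le n\rho^2$. Let $N_i\sim\mathrm{Bin}(n,\eta/(2m))$ count the forced observations of index $i$. Given everything except the sides, the contributions of the different indices to $B^\pi-B_0^\pi$ are independent and centered. Their norms are at most $\rho(N_i-1)_+$. Hence
\[
\E\|B^\pi-B_0^\pi\|^2\le\rho^2\sum_i\E N_i(N_i-1)\le n\rho^2\zeta/4 .
\]
By Cauchy--Schwarz, and since $\zeta\le1$,
\begin{equation}\label{e:move}
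\E|V^\pi-V_0^\pi|\le2n\rho^2\sqrt\zeta .
\end{equation}

\emph{Near-ties are rare.} Now let $\pi$ be uniform. Write $B_0=B'+B''$, where $B'$ collects the observations that $\pi$ leaves in their group, and $B''$ the others. Then $B_0^\pi=B'-B''$, so $V_0-V_0^\pi=4\langle B',B''\rangle$.

Condition on $\pi$ and on all the null data, except the sides of the observations generated from the $l$-th anchor pair. Let $N'$ and $N''$ count these observations in the two parts. With $e:=\phi(x_l^+)-\phi(x_l^-)$, we have $B'=u'+\xi'e/2$ and $B''=u''+\xi''e/2$. Here $u',u''$ are fixed vectors, and $\xi',\xi''$ are independent sums of $N'$ and $N''$ uniform signs. Expanding,
\[
V_0-V_0^\pi=\|e\|^2\big[(\xi'-a_1)(\xi''-a_2)+a_3\big]
\]
for fixed reals $a_1,a_2,a_3$. Let $\gamma>0$ and suppose $|V_0-V_0^\pi|\le\gamma n\rho^2$. The bracket is then at most $4\gamma n$ in absolute value. So either $|\xi'-a_1|\le2\sqrt{\gamma n}$, or $\xi''$ lies in an interval of length $4\sqrt{\gamma n}$ determined by $\xi'$. A sum of $N$ uniform signs falls in a given interval of length $y$ with probability at most $C(y+1)/\sqrt{N+1}$.

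The two parts have sizes $2H$ and $2n-2H$, where $H$ is hypergeometric with mean $n/2$. Both sizes are at least $n/2$, except with probability at most $2e^{-n/8}$. Given $\pi$, the counts $N'$ and $N''$ are binomial with success probability $1/(2L)$. Since $\E(N+1)^{-1}\le1/(jp)$ for $N\sim\mathrm{Bin}(j,p)$, both $\E(N'+1)^{-1/2}$ and $\E(N''+1)^{-1/2}$ are at most $C\sqrt{L/n}$. Therefore
\begin{equation}\label{e:ties}
\PP\big(|V_0-V_0^\pi|\le\gamma n\rho^2\big)\le C\sqrt L\,\big(\sqrt\gamma+n^{-1/2}\big).
\end{equation}

\emph{The $p$-value moves little.} Let $p:=\PP_\pi(V^\pi\ge V)$ and $p_0:=\PP_\pi(V_0^\pi\ge V_0)$. If exactly one of these two comparisons holds, then $|V_0-V_0^\pi|\le|V-V_0|+|V^\pi-V_0^\pi|$. Apply \eqref{e:ties}, \eqref{e:move} and Markov's inequality, with $\gamma=\zeta^{1/3}$:
\[
\E|p-p_0|\le C\sqrt L\,(\sqrt\gamma+n^{-1/2})+4\sqrt\zeta/\gamma\le C'\sqrt L\,(\zeta^{1/6}+n^{-1/2}).
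\]
As $p_0$ is a valid $p$-value, $\PP(p\le\alpha/L)\le2\alpha/L+(L/\alpha)\E|p-p_0|$. Summing over $l$, the power averaged over $\sigma$ is at most
\[
2\alpha+\frac{C'}\alpha L^{5/2}(\zeta^{1/6}+n^{-1/2})\le2\alpha+\frac{C'}\alpha\big(c_0^{1/6}+C_0^{-1/2}\big)\le0.15,
\]
for suitable $C_0$ and $c_0$. Since $\Sigma$ has probability at least $1/3$, some $\sigma\in\Sigma$ gives power at most $0.45$. For this $\sigma$, the pair $(P,Q_\sigma)$ belongs to $\A$. \qed

\subsection{Proof of Corollary \ref{c:every}, and sharpness of Theorem \ref{t:main}}\label{s:every}

The upper bound is Theorem \ref{t:main} with $m=m(\varepsilon/24)$.

For the lower bounds, let $1\le m<m(144\varepsilon)$, so that $r_P(m)>144\varepsilon$ for some $P$. With $X'$ an independent copy of the sample, symmetrization gives $r_P(m)\le\E\|\frac1m\sum_i\sigma_i(k_{X_i}-k_{X_i'})\|_1$. Hence there are points $x_i^\pm$ such that
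\[
\Phi:=\frac1m\sum_i\sigma_i(k_{x_i^+}-k_{x_i^-})\qquad\text{satisfies}\qquad\E\|\Phi\|_1>144\varepsilon .
\]
By the inequalities of Minkowski and Khintchine,
\[
(\E\|\Phi\|_1^2)^{1/2}\le\int(\E\Phi(t)^2)^{1/2}d\Gamma(t)\le\sqrt2\,\E\|\Phi\|_1 .
\]
The Paley--Zygmund inequality then gives $\PP(\|\Phi\|_1\ge24\varepsilon)\ge\frac12(\frac56)^2>\frac13$. Taking for $A_i^\pm$ the point masses at $x_i^\pm$ shows that $\A$ is $(m,1)$-rich. Apply Theorem \ref{t:lower} with the largest such $m$, or with $m\to\infty$ if $m(144\varepsilon)=\infty$. If $m(144\varepsilon)=1$, the lower bounds are trivial. \qed

\medskip
\emph{Sharpness.} Take $k(x,t)=\one\{x=t\}$ on $2m$ points with counting measure, so that $b=2$. Let $A_i^\pm$ be the point masses, and let $n\le\eta m$. Consider the alternatives built in the second case of \ref{s:all} that have $Z\le12$. They satisfy $\eta/12\le\delta\le\eta$. At most $22n+1$ points are heavy or carry the first component, and the other points have total mass at most $\eta$. Hence
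\[
r_P(m')\le\sum_x\sqrt{P(\{x\})/m'}\le\big(\sqrt{22n+1}+\sqrt{2m\eta}\big)/\sqrt{m'}\le7\sqrt{m\eta/m'},
\]
and likewise for $Q$. So all these pairs satisfy \eqref{e:m} with some $m'\asymp m/\eta$. The argument of \ref{s:all} shows that detecting them requires $n\ge c\,m^{2/3}\eta^{-4/3}\asymp(bm'/\delta)^{2/3}$. The restriction $n\le\eta m$ is harmless when $m\ge\eta^{-7}$.

\section{Case study}\label{s:cases}

\subsection{Proof of Proposition \ref{p:dim}}

Put $\mathsf C:=\frac12\log(1+R^2)$. We bound the estimation error by the truncation used for channel resolvability \cite{hv}. Let $q$ be the density of $\mathcal N(0,(1+R^2)I_d)$. For $x\in\X$ and $z\sim\mathcal N(0,I_d)$,
\[
\log\frac{k_x(x+z)}{q(x+z)}=\mathsf Cd-\frac{|z|^2}2+\frac{|x+z|^2}{2(1+R^2)} .
\]
This variable has mean at most $\mathsf Cd$ and variance at most $d$. Let $M:=e^{\mathsf Cd+u\sqrt d}q$ with $u>0$. By Chebyshev's inequality, $\int k_x\one\{k_x>M\}\le u^{-2}$. At each $t$, the truncated feature $k_X\one\{k_X\le M\}$ has variance at most $M(t)\mu_P(t)$. Hence, for every $P$,
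\[
r_P(m)\le2u^{-2}+\int\sqrt{M\mu_P/m}\le2u^{-2}+\big(e^{\mathsf Cd+u\sqrt d}/m\big)^{1/2}.
\]
Choosing $u$ large in terms of $\varepsilon$ gives $m(\varepsilon/24)\le e^{\mathsf Cd+O(\sqrt d)}$. Theorem \ref{t:main} then gives $\nlone\le e^{2\mathsf Cd/3+O(\sqrt d)}$.

For the lower bounds we use a codebook, as \cite{gold} do for entropy estimation. The coding theorem for the Gaussian channel \cite{ct} provides $2m=e^{(\mathsf C-o(1))d}$ points $x_i^\pm\in\X$, and disjoint sets $E_i^\pm\subset\R^d$, such that $k_{x_i^\pm}$ gives mass at least $3/4$ to $E_i^\pm$. Let $g$ equal $\pm\sigma_i$ on $E_i^\pm$ and $0$ elsewhere. Then $\pm\sigma_i\int gk_{x_i^\pm}\ge1/2$, so
\[
\Big\|\frac1m\sum_i\sigma_i(k_{x_i^+}-k_{x_i^-})\Big\|_1\ge1\qquad\text{for every }\sigma .
\]
As $\varepsilon\le1/24$, the class is $(m,1)$-rich, and Theorem \ref{t:lower} concludes. \qed

\subsection{Proof of Proposition \ref{p:wass}}

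Constants depend on $d$. Let $\delta_j:=\sum_t|P(t)-Q(t)|$, where the sum is over the dyadic cubes of side $2^{-j}$. The standard dyadic transport bound \cite[Lemma 8]{doba} reads
\begin{equation}\label{e:dyadic}
W_1(P,Q)\le C\Big(2^{-J}+\sum_{j=1}^J2^{-j}\delta_j\Big).
\end{equation}
We have $b\le2\sum_jw_j\le C$. The gap decomposes as $G=\sum_jw_jG_j$, where $G_j\ge0$ is the gap of the identity kernel on the $2^{jd}$ cubes of level $j$.

Suppose that the power is below $0.95$. By Proposition \ref{p:power}, $w_jG_j\le C\sqrt n$ for every $j$. Apply \eqref{e:sharpgap} to the laws of the level-$j$ cube containing an observation, with $D=2^{jd}$ and $\lambda=\log4$. Solving for $\delta_j$ and using $w_j\le1$,
\[
\delta_j\le\frac C{w_j}\Big(\frac{2^{jd/4}}{n^{1/2}}+\frac{2^{jd/2}}{n^{3/4}}\Big).
\]
Since $n\asymp2^{2Jd/3}$, the parenthesis is at most $C(2^{d(j/4-J/3)}+2^{-d(J-j)/2})$. Both exponents are nonincreasing in $d$, so we may replace $d$ by $3$ in them. This gives
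\[
2^{-j}\delta_j\le\frac{C\,2^{-J}}{w_j}\big(2^{-j/4}+2^{-(J-j)/2}\big)\le C'\,2^{-J}w_j .
\]
By \eqref{e:dyadic}, $W_1(P,Q)\le C2^{-J}\le Cn^{-3/(2d)}$. This proves $\nlone\lesssim\varepsilon^{-2d/3}$.

For the lower bounds, let $q$ be the largest even integer with $q\le1/(24\varepsilon)$. Pair up the centers of the $q^d$ cubes of side $1/q$, and let $A_i^\pm$ be the point masses there, so that $m=q^d/2$. The distance $W_1$ depends only on $Q-P$. If $Q-P=a\Delta_\sigma$, a mass $a$ must travel at least $1/q$, so $W_1\ge a/q\ge\varepsilon$. The class is $(m,1)$-rich with $m\asymp\varepsilon^{-d}$, and Theorem \ref{t:lower} concludes. \qed

\subsection{Proof of Proposition \ref{p:tv}}

Constants depend on $d$ and $s$. Here $\mu_P-\mu_Q=f*k_0$. With $z\sim\mathcal N(0,I_d)$,
\[
\|f-f*k_0\|_1\le\E|hz|^s\le(h\sqrt d)^s=\varepsilon/2 .
\]
Hence $\delta\ge\|f\|_1/2\ge\varepsilon/2$ and $\lambda\le\log8$. The envelope $M=\sup_{x\in\X}k_x$ has mass
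\[
D=\Big(1+\frac1{h\sqrt{2\pi}}\Big)^d\asymp\varepsilon^{-d/s}.
\]
Theorem \ref{t:sharp} gives the upper bound.

For the lower bounds, let $\eta:=12\varepsilon$. For an even $q$, pair up the $q^d$ cubes of side $1/q$, and let $A_i^\pm$ be the uniform laws on them, so that $m=q^d/2$. For $a\in[\frac1{24},\frac12]$, the density $f$ of $a\eta\Delta_\sigma$ is constant on each of these cubes, with absolute value $2a\eta$. Hence $\|f\|_1\ge\varepsilon$, and
\[
\|f(\cdot+u)-f\|_1\le C\eta\min(1,q|u|)\le C\eta q^s|u|^s .
\]
We can choose $q\asymp\varepsilon^{-1/s}$ with $C\eta q^s\le1$. The class is then $(m,12\varepsilon)$-rich with $m\asymp\varepsilon^{-d/s}$, and Theorem \ref{t:lower} gives both lower bounds. \qed

\end{document}
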